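\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mW}{\bm W}\newcommand{\mH}{\bm H}\newcommand{\mZ}{\bm Z}
\newcommand{\mP}{\bm P}\newcommand{\mY}{\bm Y}\newcommand{\mG}{\bm G}
\newcommand{\mR}{\bm R}\newcommand{\mDelta}{\bm\Delta}
\newcommand{\va}{\bm a}\newcommand{\vb}{\bm b}\newcommand{\vu}{\bm u}
\newcommand{\vz}{\bm z}\newcommand{\vy}{\bm y}\newcommand{\vp}{\bm p}
\newcommand{\one}{\bm 1}\newcommand{\zero}{\bm 0}
\newcommand{\lW}{\lambda_{\mW}}\newcommand{\lH}{\lambda_{\mH}}
\newcommand{\lb}{\lambda_{\vb}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}

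\title{A Short Analysis of the Neural Collapse Landscape\\ via Label Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhu, Ding, Zhou, Li, You, Sulam and Qu on \emph{Neural Collapse}: in the unconstrained feature model with cross-entropy loss and weight decay, the global minimizers are Simplex Equiangular Tight Frames (ETFs), and every other critical point is a strict saddle. Both claims follow from one identity. After completing a square, the objective equals a label-smoothed cross-entropy plus a sum of squares. The minimizers are the points at which every term is minimal. A suboptimal critical point is escaped in a direction that leaves the squares unchanged. The proof uses no convex relaxation, nuclear norm, singular value decomposition or Hessian formula. It also bounds the negative curvature by the excess loss, and a few more lines weaken the hypothesis on the feature dimension $d$ and the number of classes $K$ from $d>K$ to $d\ge K-1$.
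\end{abstract}

\section{Introduction}

Late in the training of a deep classifier, the last layer tends to take a rigid shape. The features of each class merge into one point, these points form a regular simplex (a Simplex ETF), and the classifier vectors align with them. Papyan, Han and Donoho \cite{PHD} discovered this behavior and named it Neural Collapse.

\paragraph{\emph{Neural Collapse with Unconstrained Features.}}
A standard model of the phenomenon lets the last-layer features vary freely \cite{MPP,FHLS,LS}. For this model, with cross-entropy loss, weight decay and a bias, Zhu et al.\ \cite{Zhu} proved that when $d>K$ every local minimizer is a collapsed global minimizer, and the Hessian has a negative eigenvalue at all remaining critical points. Their proof consists of two separate arguments, supported by ten lemmas. The first finds the minimizers through a chain of inequalities with adjustable constants. The second treats the other critical points through the optimality conditions of a nuclear-norm relaxation.

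\paragraph{Contributions of This Work.}
We derive both parts from the identity
\begin{equation}\label{eq:informal}
\text{objective}\;=\;\text{constant}\;+\;\KL(\text{smoothed labels}\,\|\,\text{predictions})\;+\;\text{sum of squares}.
\end{equation}
It holds because completing a square in the weight decay leaves a term linear in the logits, and adding this term to the cross-entropy only changes the labels.
\begin{itemize}
\item \textbf{\emph{Minimizers by Inspection.}} The squares vanish only if the features collapse onto the classifier. The divergence then vanishes only if the classifier is a Simplex ETF. No constant remains to be optimized.
\item \textbf{\emph{Saddles from One Tangent Inequality.}} At a suboptimal critical point, convexity shows that adding a little of the optimal logit matrix lowers the divergence. One rank-one piece of that matrix then does so too, and it can be added in an unused feature direction without changing the squares.
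\item \textbf{\emph{Stronger Conclusions.}} The argument gives an explicit curvature bound and extends to $d=K-1$, the least dimension containing the simplex. We have not found these two statements in the literature.
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Proofs for the regularized cross-entropy model.}\label{tab}
\begin{tabular}{l|lll}
\hline
 & Form of the minimizers & Landscape & Landscape range\\ \hline
\cite{Zhu} & tuned Jensen and AM--GM bounds & nuclear-norm optimality conditions & $d>K$\\
\cite{HL} & nuclear-norm relaxation and SVD & refers to \cite{Zhu} & $d>K$\\
\cite{GS} & refers to \cite{Zhu} & \cite[Lemma C.4]{Zhu} and a rank bound & $d=K$\\
This paper & identity \eqref{eq:informal} & identity \eqref{eq:informal} & $d\ge K-1$\\ \hline
\end{tabular}
\end{table}

\paragraph{Relationship to the Prior Arts.}
Table~\ref{tab} lists the closest proofs. Zhou et al.\ \cite{Zhou} extended \cite{Zhu} to other losses, including label smoothing \cite{Sz}. Thrampoulidis et al.\ \cite{TKVB} and Hong and Ling \cite{HL} used the nuclear-norm relaxation to study imbalanced classes. The optimal scale and the threshold for a nonzero solution that appear below are already in \cite[Theorem 3.1(c)]{HL}. Gu and Shen \cite{GS} settled the case $d=K$, conjectured in \cite{Zhu}. Our proof draws on earlier ideas in three places.
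\begin{itemize}
\item \textbf{\emph{The Identity.}} Bounding the loss by an affine function of the logits and then applying AM--GM is the method of \cite{FHLS,Zhu}. Identity \eqref{eq:informal} is an exact form of that bound, and keeping the remainders is what makes it useful at saddle points. Guo et al.\ \cite{Guo} computed the minimizers under label smoothing and showed that smoothing shrinks them, as weight decay does. The identity relates the two at every point.
\item \textbf{\emph{The Escape Direction.}} Perturbing in the kernel of a factor is the device of \cite{Zhu}, and goes back to work on low-rank factorization \cite{BM,BMP}. Combining it with rescaling and convexity is familiar from Haeffele and Vidal \cite{HV}. General results such as \cite[Proposition 4]{BMP} show quickly that rank-deficient local minimizers are global, but leave their shape to a second argument. Here one identity serves both purposes, and only $K-1$ explicit directions are tested.
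\item \textbf{\emph{Small Dimensions.}} For $d\le K$ we start from the observation of \cite{GS} that the columns of the loss gradient sum to zero. Their treatment of the squared loss also separates full-rank from rank-deficient critical points.
\end{itemize}
None of these results is assumed below.

\paragraph{Notations and Organizations.}
We write $\ip{\bm A}{\bm B}=\operatorname{trace}(\bm A^\top\bm B)$, with norm $\fro{\cdot}$, and $\one_m$ for the all-ones vector in $\R^m$. The matrix $\mP=\bm I_K-\frac1K\one_K\one_K^\top$ is the orthogonal projection onto $\one_K^\perp$. For $\vz\in\R^K$, put $\lse(\vz)=\log\sum_j e^{z_j}$ and $\softmax(\vz)=\nabla\lse(\vz)=(e^{z_j-\lse(\vz)})_{j}$. Section~\ref{sec:setup} defines the model, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:conc} concludes. The appendices contain the complete proofs.

\section{The Problem Setup}\label{sec:setup}

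There are $K\ge2$ classes with $n\ge1$ samples each, and $N=nK$. The variables are a classifier $\mW\in\R^{K\times d}$ with rows $(\bm w^k)^\top$, features $\mH\in\R^{d\times N}$ with columns $\bm h_{k,i}$, and a bias $\vb\in\R^K$. The logits $\vz_{k,i}$ are the columns of $\mZ=\mW\mH+\vb\one_N^\top$. Column $(k,i)$ of the label matrix $\mY\in\R^{K\times N}$ is the $k$th standard basis vector $\vy_k$, so that
\begin{equation}\label{eq:Y}
\mY\mY^\top=n\bm I_K,\qquad \one_K^\top\mY=\one_N^\top,\qquad \mP\mY\one_N=\zero .
\end{equation}
For $\lW,\lH>0$ and $\lb\ge0$, the objective of \cite{Zhu} is
\begin{equation}\label{eq:obj}
f(\mW,\mH,\vb)=g(\mZ)+\frac{\lW}2\fro{\mW}^2+\frac{\lH}2\fro{\mH}^2+\frac{\lb}2\|\vb\|_2^2,
\end{equation}
where $g(\mZ)=\frac1N\sum_{k,i}\big(\lse(\vz_{k,i})-\ip{\vy_k}{\vz_{k,i}}\big)$ is the cross-entropy loss. We use the constants
\begin{equation}\label{eq:const}
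\gamma=\sqrt{\frac{\lW}{n\lH}},\qquad \tau=K\sqrt{n\lW\lH},\qquad \varepsilon=\min\{\tau,1\},\qquad t=\log\frac{1-\varepsilon+\varepsilon/K}{\varepsilon/K}.
\end{equation}
Here $\varepsilon$ will be the smoothing level and $t$ the optimal logit margin. Note that $t>0$ if $\tau<1$, and $t=0$ otherwise.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Global Optimality Conditions for \eqref{eq:obj}}

\begin{theorem}[Global Optimality Conditions]\label{thm:min}
Let $d\ge K-1$. Then $f$ attains its minimum $f^\star$, and its global minimizers are exactly the triples satisfying
\begin{equation}\label{eq:NC}
\gamma\mW\mW^\top=t\mP,\qquad \mH=\gamma\mW^\top\mY,\qquad \mP\vb=\zero,\qquad \lb\vb=\zero .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:min}, sets each nonnegative term of \eqref{eq:informal} to zero.

\paragraph{Remark.} This contains \cite[Theorem 3.1]{Zhu}, which assumes $d\ge K$.
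\begin{itemize}
\item \textbf{Reading Off Neural Collapse.} By \eqref{eq:NC}, the $\bm w^k$ sum to zero and have the common norm $w^\star=\sqrt{t(K-1)/(\gamma K)}$. Also $\bm h_{k,i}=\gamma\bm w^k$, so $\sum_k\bm h_{k,i}=\zero$. The bias is $b^\star\one_K$, with $b^\star=0$ or $\lb=0$. If $\tau<1$, then for every orthogonal $\bm U$ the matrix $\bm M=\bm U\mW^\top/w^\star$ satisfies the Simplex ETF equation $\bm M^\top\bm M=\frac K{K-1}\mP$.
\item \textbf{Heavy Weight Decay.} If $\tau\ge1$, the simplex has scale $w^\star=0$. The division by $w^\star$ in \cite{Zhu} tacitly excludes this case, which \eqref{eq:NC} covers.
\end{itemize}

\subsection{The Benign Global Landscape of \eqref{eq:obj}}

\begin{theorem}[No Spurious Local Minima and Strict Saddle Property]\label{thm:land}
Let $d\ge K-1$, and let $(\mW^\star,\mH^\star,\vb^\star)$ be a global minimizer of $f$.
\begin{itemize}
\item Every local minimizer of $f$ is global, and so satisfies \eqref{eq:NC}.
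\item Every other critical point $(\mW,\mH,\vb)$ is a strict saddle. More precisely, if there is such a point, then $\mW^\star\neq\zero$ and
\begin{equation}\label{eq:curv}
\lambda_{\min}\big(\nabla^2f(\mW,\mH,\vb)\big)\;\le\;-\frac{2\,\big(f(\mW,\mH,\vb)-f^\star\big)}{\fro{\mW^\star}^2+\fro{\mH^\star}^2}\;<\;0 .
\end{equation}
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:land}, moves along a line on which only the divergence in \eqref{eq:informal} changes.

\paragraph{Remark.} This contains \cite[Theorem 3.2]{Zhu}, which assumes $d>K$.
\begin{itemize}
\item \textbf{The Meaning of Strict Saddle.} As in \cite{Zhu}, it means that the Hessian has a negative eigenvalue. The word ``non-degenerate'' in their Theorem 3.2 is to be read in this sense, and it is absent from the restatement they prove (Theorem C.1). Invertibility is not claimed: for $d\ge2$, rotation invariance makes the Hessian singular at every critical point with $\mW\ne\zero$.
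\item \textbf{The Range of $d$.} If $\tau<1$, then \eqref{eq:NC} forces $\rank\mW=K-1$. Minimizers therefore cannot have this form when $d<K-1$.
\end{itemize}

\section{Conclusion}\label{sec:conc}

In the balanced unconstrained feature model, weight decay equals label smoothing plus a sum of squares that vanishes at collapse. This fact yields both the minimizers and the strict saddle property.

\paragraph{Imbalanced Classes and Other Losses.} The argument uses balance through \eqref{eq:Y}, and it uses the linearity of cross-entropy in the label. The longer relaxation argument remains the more general one, since its landscape part also covers imbalanced data \cite{HL}.

\paragraph{Many Classes.} The identity holds for every $d$. When $\tau<1$ and $d<K-1$, however, its terms cannot all vanish together, and our argument does not determine the minimizers.

{\small
\begin{thebibliography}{99}
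\bibitem{PHD} V. Papyan, X. Y. Han, D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS} 117, 2020.
\bibitem{MPP} D. G. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.
\bibitem{FHLS} C. Fang, H. He, Q. Long, W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS} 118, 2021.
\bibitem{LS} J. Lu, S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465.
\bibitem{Zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021. Numbering follows arXiv:2105.02375.
\bibitem{HL} W. Hong, S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725.
\bibitem{GS} S. Gu, Y. Shen. Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702.
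\bibitem{Zhou} J. Zhou, C. You, X. Li, K. Liu, S. Liu, Q. Qu, Z. Zhu. Are all losses created equal: A neural collapse perspective. arXiv:2210.02192.
\bibitem{Sz} C. Szegedy, V. Vanhoucke, S. Ioffe, J. Shlens, Z. Wojna. Rethinking the Inception architecture for computer vision. \emph{CVPR}, 2016.
\bibitem{TKVB} C. Thrampoulidis, G. R. Kini, V. Vakilian, T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512.
\bibitem{Guo} L. Guo, G. Andriopoulos, Z. Zhao, Z. Dong, S. Ling, K. Ross. Cross entropy versus label smoothing: A neural collapse perspective. \emph{TMLR}, 2025. arXiv:2402.03979.
\bibitem{BM} S. Burer, R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math.\ Program.} 103, 2005.
\bibitem{BMP} F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.
\bibitem{HV} B. D. Haeffele, R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540.
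\end{thebibliography}}

\appendix
\section*{Appendices}

Appendix~\ref{app:basics} establishes the identity, and Appendices~\ref{app:min} and~\ref{app:land} deduce the two theorems from it.

\section{Basics}\label{app:basics}

We use two textbook facts. The function $\lse$ is smooth and convex. For positive probability vectors, $\KL(\vp\|\bm q)=\sum_jp_j\log(p_j/q_j)\ge0$, with equality exactly when $\vp=\bm q$ (Gibbs' inequality).

Define the smoothed labels
\[
\vp_k=\vy_k-\varepsilon\mP\vy_k=(1-\varepsilon)\vy_k+\tfrac{\varepsilon}{K}\one_K=\softmax(t\vy_k),
\]
where the last equality is the definition of $t$. Let $S$ be their common entropy, and put
\begin{equation}\label{eq:D}
D(\mZ)=\frac1N\sum_{k,i}\KL\big(\vp_k\,\|\softmax(\vz_{k,i})\big)=\frac1N\sum_{k,i}\big(\lse(\vz_{k,i})-\ip{\vp_k}{\vz_{k,i}}\big)-S .
\end{equation}
Thus $D$ is smooth, convex and nonnegative on $\R^{K\times N}$. Two vectors have the same softmax exactly when they differ by a multiple of $\one_K$, so
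\begin{equation}\label{eq:D0}
D(\mZ)=0\iff\mP\mZ=t\mP\mY .
\end{equation}

\begin{lemma}[Weight Decay as Label Smoothing]\label{lem:id}
Let $\theta=\varepsilon/\tau\in(0,1]$, so that $\theta=1$ whenever $t>0$. For all $(\mW,\mH,\vb)$,
\begin{equation}\label{eq:id}
f(\mW,\mH,\vb)=S+D(\mZ)+Q(\mW,\mH)+\frac{\lb}2\|\vb\|_2^2,
\end{equation}
where
\[
Q(\mW,\mH)=\frac{\lH}2\fro{\mH-\theta\gamma\mW^\top\mP\mY}^2+\frac{\lW}2\fro{\mW-\mP\mW}^2+\frac{\lW}2(1-\theta^2)\fro{\mP\mW}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:D}, $S+D(\mZ)=g(\mZ)+\frac\varepsilon N\ip{\mP\mY}{\mZ}$. Expanding $Q$ with $\mY\mY^\top=n\bm I_K$, $n\gamma^2\lH=\lW$ and $\theta\gamma\lH=\varepsilon/N$ gives
\[
Q(\mW,\mH)=\frac{\lW}2\fro{\mW}^2+\frac{\lH}2\fro{\mH}^2-\frac\varepsilon N\ip{\mP\mY}{\mW\mH}.
\]
Add the two equations. The inner products cancel because $\mP\mY\one_N=\zero$.
\end{proof}

\section{Proof of Theorem~\ref{thm:min}}\label{app:min}

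\begin{proof}
By \eqref{eq:D0} and \eqref{eq:id}, $f\ge S$, with equality exactly when
\begin{equation}\label{eq:eq}
\mW=\mP\mW=\theta\mW,\qquad \mH=\gamma\mW^\top\mY,\qquad \lb\vb=\zero,\qquad \mP\mZ=t\mP\mY .
\end{equation}
Under the first two conditions, $\mP\mZ=(\gamma\mW\mW^\top+\mP\vb\one_K^\top)\mY$. Since $\mY$ has full row rank, the last condition is then equivalent to
\[
\gamma\mW\mW^\top+\mP\vb\one_K^\top=t\mP .
\]
Applying both sides to $\one_K$, and using $\mW^\top\one_K=\mW^\top\mP\one_K=\zero$, gives $\mP\vb=\zero$. Hence \eqref{eq:eq} implies \eqref{eq:NC}.

Conversely, $\gamma\mW\mW^\top=t\mP$ gives $\mW^\top\one_K=\zero$, and it gives $\mW=\zero$ if $\theta<1$, since then $t=0$. So \eqref{eq:NC} implies \eqref{eq:eq}. Finally, \eqref{eq:NC} has a solution because $\mP$ is a projection of rank $K-1\le d$. Therefore $f^\star=S$, and the minimizers are as stated.
\end{proof}

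\section{Proof of Theorem~\ref{thm:land}}\label{app:land}

\subsection{Main Proof}

\begin{proof}
Let $(\mW,\mH,\vb)$ be a critical point with $\delta:=f(\mW,\mH,\vb)-f^\star>0$. It suffices to prove \eqref{eq:curv}, since a local minimizer is a critical point with positive semidefinite Hessian. Put $\mR=\nabla D(\mZ)$ and $\mG=\nabla g(\mZ)$. Criticality in $\mW$ and $\mH$ reads
\begin{equation}\label{eq:crit}
\mG\mH^\top=-\lW\mW,\qquad \mW^\top\mG=-\lH\mH .
\end{equation}

\medskip\noindent\textbf{A Descent Direction for the Logits.}
By \eqref{eq:id},
\[
f(s\mW,s\mH,s^2\vb)=f^\star+D(s^2\mZ)+s^2Q(\mW,\mH)+\tfrac12s^4\lb\|\vb\|_2^2 .
\]
The derivative at $s=1$ vanishes, so $\ip{\mR}{\mZ}=-Q(\mW,\mH)-\lb\|\vb\|_2^2$. By convexity, $0=D(t\mP\mY)\ge D(\mZ)+\ip{\mR}{t\mP\mY-\mZ}$. Together these give
\[
t\,\ip{\mR}{\mP\mY}\;\le\;-D(\mZ)-Q(\mW,\mH)-\lb\|\vb\|_2^2\;\le\;-\delta .
\]
In particular $t>0$, so $\theta=1$ and $\mW^\star\ne\zero$. Write $\mP=\sum_{j=1}^{K-1}\vu_j\vu_j^\top$ with an orthonormal basis of $\one_K^\perp$. Some basis vector $\vu$ satisfies
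\begin{equation}\label{eq:u}
\ip{\mR}{\vu\vu^\top\mY}\;\le\;-\frac{\delta}{t(K-1)}\;<\;0 .
\end{equation}

\medskip\noindent\textbf{Following It Without Changing the Squares.}
Choose a unit vector $\va\in\R^d$ with $\mW\va=\zero$. For $d>K$ one exists by counting dimensions, and for $d\in\{K-1,K\}$ by Lemma~\ref{lem:rank}. By \eqref{eq:crit}, also $\va^\top\mH=\zero$. Let
\[
\mDelta=(\vu\va^\top,\ \gamma\va\vu^\top\mY,\ \zero).
\]
Since $\mP\vu=\vu$, a step $s\mDelta$ changes neither $\mH-\gamma\mW^\top\mP\mY$ nor $\mW-\mP\mW$. As $\theta=1$, it leaves $Q$ unchanged. It changes $\mZ$ by exactly $s^2\gamma\vu\vu^\top\mY$. By \eqref{eq:id}, it therefore changes $f$ by
\[
D(\mZ+s^2\gamma\vu\vu^\top\mY)-D(\mZ)=s^2\gamma\ip{\mR}{\vu\vu^\top\mY}+O(s^4).
\]
By \eqref{eq:u}, $\mDelta$ is a direction of negative curvature. Its squared norm is $1+n\gamma^2$, so
\[
\lambda_{\min}(\nabla^2f)\le-\frac{2\gamma\delta}{t(K-1)(1+n\gamma^2)} .
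\]
This is \eqref{eq:curv}, because \eqref{eq:NC} gives $\fro{\mW^\star}^2=t(K-1)/\gamma$ and $\fro{\mH^\star}^2=n\gamma^2\fro{\mW^\star}^2$.
\end{proof}

\subsection{Supporting Lemma}

Both theorems of \cite{Zhu} are now proved. The following lemma is needed only to extend the second to $d\in\{K-1,K\}$.

\begin{lemma}\label{lem:rank}
Let $\tau<1$ and let $(\mW,\mH,\vb)$ be a critical point. If a unit vector $\vu\perp\one_K$ satisfies $\ip{\mR}{\vu\vu^\top\mY}<0$, then $\rank\mW\le K-2$.
\end{lemma}

\begin{proof}
The columns $\frac1N(\softmax(\vz_{k,i})-\vy_k)$ of $\mG$ lie in $\one_K^\perp$, so by \eqref{eq:crit} those of $\mW$ do too. It remains to show that $\vu$ is not in the column space of $\mW$. Suppose it is. Equations \eqref{eq:crit} give $\mG\mG^\top\mW=\lW\lH\mW$, so $\|\mG^\top\vu\|_2^2=\lW\lH$. Since $\mR=\mG+\frac\tau N\mP\mY$ and $\|\mY^\top\vu\|_2^2=n$, the Cauchy--Schwarz inequality yields
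\[
\ip{\mR}{\vu\vu^\top\mY}=\ip{\mG^\top\vu}{\mY^\top\vu}+\frac\tau K\;\ge\;-\sqrt{n\lW\lH}+\frac\tau K=0,
\]
a contradiction.
\end{proof}

\end{document}
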